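\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\init}{in}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Cauchy Kernel and Dunkl's Intertwining Operator of Type $A$:\\ A Short Proof of the Jack Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Dunkl's intertwining operator of type $A$ with parameter $k>0$. Andraus, Katori and Miyashita expressed its action on symmetric polynomials in terms of Jack functions, starting from the known Jack expansion of the transition density of Dyson's Brownian motion model. We prove their formula directly, for every $k>0$ and any number of variables. The proof has two steps. First, an elementary symmetric polynomial in the Dunkl operators turns the Cauchy kernel into a sum over matchings, in which the two sets of variables play the same role. Second, an induction on the degree and the number of variables gives one term of the resulting polynomial, and this term is all that is needed. The only properties of Jack functions that we use are their triangularity and the Cauchy identity. We also give short proofs of the known limits, as $k\to\infty$, of the intertwining operator on polynomials and of Dyson's model with a fixed initial configuration.
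\end{abstract}

\section{Introduction}\label{intro}

The operator studied here links free Brownian motion to a system of $N$ Brownian particles on the line with logarithmic repulsion. This system is known as Dyson's model \cite{Dyson62}. At inverse temperature $\beta=2k>0$, its generator is the restriction of $\frac12\sum_iT_i^2$ to symmetric functions, where
\begin{equation}\label{dunkl}
T_i=\partial_i+k\sum_{j\neq i}\frac{1}{x_i-x_j}(1-\sigma_{ij}),\qquad i=1,\ldots,N,
\end{equation}
are the Dunkl operators of type $A$ \cite{Dunkl89}. Here $\partial_i=\partial/\partial x_i$, and $\sigma_{ij}$ exchanges $x_i$ and $x_j$. Dunkl's intertwining operator \cite{Dunkl91} is the linear map $V_k$ on polynomials that preserves each space of homogeneous polynomials and satisfies
\begin{equation}\label{intertwining}
V_k1=1,\qquad T_iV_k=V_k\partial_i .
\end{equation}

The main theorem of Andraus, Katori and Miyashita \cite[Theorem~2]{AKM} expands the image under $V_k$ of a monomial symmetric function in Jack functions. Their proof compares coefficients in the identity between the symmetrized Dunkl kernel and the hypergeometric function ${}_0\mathcal{F}_0^{(1/k)}$, which they obtain from results of Baker and Forrester \cite{BF97} and R\"osler \cite{Rosler98}. That identity is equivalent to the theorem, so the work lies in establishing it.

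Several ways to do this are known. Baker and Forrester \cite{BF98} diagonalize the Cherednik operators by non-symmetric Jack polynomials, find the action of transpositions and of raising and lowering operators on them, build the Dunkl kernel, and symmetrize it. Okounkov and Olshanski \cite{OO} obtain the series as a limit of their binomial formula. This uses the Sekiguchi operators, the shifted Jack polynomials and the value of a Jack function at $(1,\ldots,1)$, and the limit must then be identified with the symmetrized kernel. The approach closest to ours is that of Dunkl \cite{Dunkl98a,Dunkl98b}, to whom we owe the idea of comparing the pairing $f(T)g(\bzero)$ with the pairing defined by a Cauchy kernel. He works with a non-symmetric kernel and splits the polynomials into irreducible modules for the algebra generated by the $T_ix_i$ and the permutations.

We will show that the comparison can be made with the ordinary symmetric Cauchy kernel and two short computations. No eigenvalue equation for Jack functions is used. Neither are non-symmetric or shifted Jack polynomials, nor any Pieri, binomial or evaluation formula. Both computations have precedents. The first rests on a kernel identity of a kind that is well known for Calogero--Moser systems \cite{HR}; see also \cite[Section~6]{Sun}, where Dunkl operators are applied inductively to a product of the same form. The second is the initial term of an identity that Brennecken and R\"osler proved with non-symmetric Jack polynomials \cite[Theorem~3.3]{BR}. We prove both from the definitions. The simplification comes from observing that the initial term can be found without Jack functions, and that the symmetry of the pairing supplies everything else.

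In Section~\ref{review}, we review the pairing and state the facts about Jack functions that we need. In Section~\ref{mainsec}, we state and prove the formula for $V_k$ (Theorem~\ref{main}), and in Section~\ref{quadratic} we check it on quadratic polynomials. For completeness, we then treat the two applications given in \cite{AKM}: the limit of $V_k$ as $k\to\infty$ in Section~\ref{limitsec}, and the freezing regime in Section~\ref{freezing}. Appendix~\ref{hooks} shows that even the explicit constants in the Cauchy identity can be recovered by our method. Nothing after Section~\ref{mainsec} is needed for Theorem~\ref{main}.

\section{The Dunkl Pairing and Jack Functions}\label{review}

Throughout, $k>0$ and polynomials have real coefficients. We denote the $r$-th elementary symmetric polynomial by $e_r$.

\subsection{The Dunkl Pairing}

The operators $T_i$ commute with each other on smooth functions on any permutation-invariant open set \cite{Dunkl89}. Therefore, $f(T)$ is defined for every polynomial $f$, and we set
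\begin{equation}
[f,g]=\big(f(T)g\big)(\bzero).
\end{equation}
Each $T_i$ lowers the degree by one, so homogeneous polynomials of different degrees are orthogonal. The following facts are due to Dunkl \cite{Dunkl91}.

\begin{lemma}\label{basic}
We have $[f,g]=[g,f]$, and $V_k$ commutes with permutations of the variables.
\end{lemma}

\begin{proof}
On homogeneous polynomials of degree $d\geq1$, definition \eqref{dunkl} gives
\begin{equation}\label{euler}
L:=\sum_ix_iT_i=d+k\sum_{i<j}(1-\sigma_{ij}).
\end{equation}
Each $1-\sigma_{ij}$ is positive semidefinite for the inner product in which the monomials are orthonormal, so $L$ is invertible. We prove both claims by induction on $d$, the case $d=0$ being clear.

A transposition $\sigma$ satisfies $\sigma T_i\sigma=T_{\sigma(i)}$. Hence $[\sigma g,f]=[g,\sigma f]$, and so $[Lg,f]=[g,Lf]$. For $f$ and $g$ of degree $d$, it follows that
\[
[Lf,g]=\sum_i[T_if,T_ig]=\sum_i[T_ig,T_if]=[Lg,f]=[g,Lf],
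\]
which proves the first claim. Next, $W=\sigma V_k\sigma-V_k$ satisfies $T_iW=W\partial_i$. If $W$ vanishes in degree $d-1$, then $LWf=\sum_ix_iW\partial_if=0$, and so $Wf=0$.
\end{proof}

\subsection{Jack Functions}

All partitions have at most $N$ parts and are regarded as vectors with $N$ components. We write $|\lambda|=\sum_i\lambda_i$ and $\lambda!=\prod_i\lambda_i!$. The monomial symmetric function $m_\lambda$ is the sum of the distinct permutations of $\bx^\lambda$, and $M(\lambda,N)$ is their number. We write $(i,j)\in\tau$ if $1\leq j\leq\tau_i$, denote the conjugate of $\tau$ by $\tau'$, and set
\begin{equation}\label{constants}
(s)_\tau=\prod_{(i,j)\in\tau}\big(s+j-1-k(i-1)\big),\qquad
b_\tau=\prod_{(i,j)\in\tau}\frac{\tau_i-j+k(\tau_j'-i+1)}{\tau_i-j+1+k(\tau_j'-i)}.
\end{equation}
In the notation of \cite{AKM}, these are $(s)_\tau^{(1/k)}$ and $c_\tau(1/k)/c'_\tau(1/k)$.

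Let $\PP_\tau$ be the Jack function of parameter $1/k$. We use two textbook facts; see \cite[Chapter~VI, (4.13), (10.4), (10.13), (10.16)]{Macdonald} or \cite{Stanley}. The first is triangularity,
\begin{equation}\label{triangular}
\PP_\tau=\sum_{\lambda\leq\tau}u_{\tau\lambda}m_\lambda,\qquad u_{\tau\tau}=1,
\end{equation}
where $\lambda\leq\tau$ means that $|\lambda|=|\tau|$ and $\lambda_1+\cdots+\lambda_i\leq\tau_1+\cdots+\tau_i$ for all $i$. We put $u_{\tau\lambda}=0$ for other $\lambda$. In particular, the $\PP_\tau$ form a basis of the symmetric polynomials. The second is the Cauchy identity of power series,
\begin{equation}\label{cauchy}
\prod_{i,a=1}^N(1-x_iy_a)^{-k}=\sum_\tau b_\tau\PP_\tau(\bx)\PP_\tau(\by).
\end{equation}
Apart from the value of $b_\tau$, these two facts restate the definition of Jack functions in \cite{Macdonald} as a triangular orthogonal basis.

We say that an exponent vector $\alpha$ \emph{precedes} another one, $\gamma$, if $\alpha_i<\gamma_i$ at the largest index $i$ where they differ. The \emph{initial term} $\init f$ of a non-zero polynomial is its first non-zero term in this total order, coefficient included. In other words, we minimize the power of the last variable, then that of the previous one, and so on. Clearly $\init m_\lambda=\bx^\lambda$. If $\lambda\leq\tau$, then $\tau_i+\cdots+\tau_N\leq\lambda_i+\cdots+\lambda_N$ for all $i$, so $\tau$ equals or precedes $\lambda$. Thus $\init\PP_\tau=\bx^\tau$, and for a finite non-zero sum,
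\begin{equation}\label{first}
\init\sum_\tau a_\tau\PP_\tau=a_\mu\bx^\mu,\quad\text{where $\mu$ is the first partition with $a_\mu\neq0$.}
\end{equation}

\section{Extraction of $V_k$ from the Cauchy Kernel}

\subsection{Theorem}\label{mainsec}

\begin{theorem}[{\cite[Theorem~2]{AKM}}]\label{main}
For every $k>0$, every $N\geq1$ and every partition $\lambda$ with at most $N$ parts,
\begin{equation}\label{result}
V_km_\lambda(\bx)=\lambda!\,M(\lambda,N)\sum_{\tau:\,|\tau|=|\lambda|}\frac{b_\tau\,u_{\tau\lambda}}{(kN)_\tau}\,\PP_\tau(\bx),
\end{equation}
where $\tau$ runs over partitions with at most $N$ parts.
\end{theorem}

The proof uses the Dunkl operators in inverted variables. For $n$ variables $y_1,\ldots,y_n$ and a real number $s$, define
\begin{equation}\label{U}
U_a^{(s)}=y_a^2\frac{\partial}{\partial y_a}+sy_a+k\sum_{b\neq a}\frac{y_ay_b}{y_a-y_b}(1-\sigma_{ab}),\qquad a=1,\ldots,n.
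\end{equation}
These operators map polynomials to polynomials. Put $w_a=1/y_a>0$, and let $T_a^{(w)}$ be the Dunkl operators in $\bw$. Since $-\partial/\partial w_a=y_a^2\,\partial/\partial y_a$ and $-1/(w_a-w_b)=y_ay_b/(y_a-y_b)$, we have
\begin{equation}\label{conjugate}
U_a^{(s)}=e_n(\by)^{-s}\circ\big({-T_a^{(w)}}\big)\circ e_n(\by)^{s}.
\end{equation}
Consequently, $U_1^{(s)},\ldots,U_n^{(s)}$ commute, and $U_a^{(s)}(e_nh)=e_nU_a^{(s+1)}h$ for every polynomial $h$.

The first lemma moves the Dunkl operators from one side of the Cauchy kernel to the other.

\begin{lemma}\label{transfer}
Let $n=N$. For every symmetric polynomial $f$,
\begin{equation}\label{transfereq}
\sum_\tau b_\tau\,[f,\PP_\tau]\,\PP_\tau(\by)=f\big(U^{(kN)}\big)1.
\end{equation}
\end{lemma}

\begin{proof}
On the domain $\max_ix_i<\min_aw_a$, set
\[
q_{ia}=\frac1{w_a-x_i},\qquad K=\prod_{i,a=1}^Nq_{ia}^{\,k}.
\]
Consider a product $R=K\prod_{j\in J}q_{j,a_j}$, where $J\subset\{1,\ldots,N\}$ and the $a_j$ are distinct, and let $i\notin J$. Then $\partial_iR=kR\sum_aq_{ia}$. If $j\notin J$, the exchange of $x_i$ and $x_j$ fixes $R$. If $j\in J$, the identity $q_{ia}-q_{ja}=(x_i-x_j)q_{ia}q_{ja}$ gives
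\[
\frac{R-\sigma_{ij}R}{x_i-x_j}=-R\,q_{i,a_j}.
\]
Thus the difference terms cancel exactly the indices that are already in use:
\[
T_i^{(x)}R=kR\sum_{a\notin\{a_j:\,j\in J\}}q_{ia}.
\]
Starting from $R=K$ and repeating this step, we obtain
\begin{equation}\label{matchings}
e_r\big(T^{(x)}\big)K=k^rK\sum_{\mathcal M}\prod_{(i,a)\in\mathcal M}q_{ia},
\end{equation}
where $\mathcal M$ runs over the matchings of size $r$, that is, the sets of $r$ pairs $(i,a)$ with distinct first entries and distinct second entries.

The substitution $(\bx,\bw)\mapsto(-\bw,-\bx)$ takes $q_{ia}$ to $q_{ai}$, so it fixes $K$ and the RHS of \eqref{matchings}. It also takes $T^{(x)}$ to $-T^{(w)}$. Hence
\begin{equation}\label{kernel}
f\big(T^{(x)}\big)K=f\big({-T^{(w)}}\big)K
\end{equation}
for $f=e_1,\ldots,e_N$. Operators in $\bx$ commute with operators in $\bw$, so the polynomials that satisfy \eqref{kernel} form an algebra. Therefore, \eqref{kernel} holds for all symmetric $f$.

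Now take $w_a=1/y_a>0$ and evaluate \eqref{kernel} at $\bx=\bzero$. By \eqref{cauchy}, the Taylor series of $K$ in $\bx$ is $e_N(\by)^{kN}\sum_\tau b_\tau\PP_\tau(\bx)\PP_\tau(\by)$. Only the terms of degree at most $\deg f$ contribute to the LHS of \eqref{kernel}, which becomes $e_N(\by)^{kN}$ times the LHS of \eqref{transfereq}. The RHS becomes $f(-T^{(w)})\,e_N(\by)^{kN}$, which equals $e_N(\by)^{kN}f(U^{(kN)})1$ by \eqref{conjugate}.
\end{proof}

The second lemma finds one term of the RHS of \eqref{transfereq}.

\begin{lemma}\label{initial}
Let $f\neq0$ be a symmetric polynomial in $n$ variables whose initial term has exponent $\mu$, and let $s>k(n-1)$. Then $f(U^{(s)})1$ is non-zero, and its initial term is $(s)_\mu\init f$.
\end{lemma}

\begin{proof}
We use induction on $n+\deg f$. The case $n=0$ is trivial. For $n\geq1$, we write $\bar h$ for the restriction of a polynomial $h$ to $y_n=0$, and note that $\init h=\init\bar h$ whenever $\bar h\neq0$.

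Suppose first that $\bar f\neq0$. By \eqref{U}, $U_n^{(s)}h$ is divisible by $y_n$, and so is the term $b=n$ of $U_a^{(s)}h$ for $a<n$. Hence the restriction of $f(U^{(s)})1$ to $y_n=0$ is $\bar f(U^{(s)})1$, formed with the operators in $n-1$ variables. The claim for $f$ follows from the claim for $\bar f$.

Suppose now that $\bar f=0$. By symmetry, $f=e_ng$ with $g$ symmetric, and $\init g$ has exponent $\nu=(\mu_1-1,\ldots,\mu_n-1)$. We have
\[
U_a^{(s)}(y_1\cdots y_{a-1})=\big(s-k(a-1)\big)\,y_1\cdots y_a,
\]
because in \eqref{U} each $b<a$ contributes $-ky_1\cdots y_a$ and each $b>a$ contributes zero. Thus $e_n(U^{(s)})1=Ce_n$ with $C=\prod_{a=1}^n(s-k(a-1))>0$, and
\[
f\big(U^{(s)}\big)1=C\,g\big(U^{(s)}\big)e_n=C\,e_n\,g\big(U^{(s+1)}\big)1.
\]
By the claim for $g$, the initial term is $C\,(s+1)_\nu\,e_n\init g=(s)_\mu\init f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
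By Lemmas~\ref{transfer} and \ref{initial}, the polynomial $\sum_\tau b_\tau[\PP_\mu,\PP_\tau]\PP_\tau(\by)$ has initial term $(kN)_\mu\by^\mu$. By \eqref{first}, this means that $b_\mu[\PP_\mu,\PP_\mu]=(kN)_\mu>0$, and that $[\PP_\mu,\PP_\tau]=0$ whenever $\tau$ precedes $\mu$. The pairing is symmetric and the order is total, so
\begin{equation}\label{norm}
[\PP_\mu,\PP_\tau]=\delta_{\mu\tau}\frac{(kN)_\tau}{b_\tau}.
\end{equation}
By Lemma~\ref{basic}, $V_km_\lambda$ is symmetric, so it is a linear combination of the $\PP_\tau$ with $|\tau|=|\lambda|$. For these $\tau$, \eqref{intertwining} and \eqref{triangular} give
\[
[\PP_\tau,V_km_\lambda]=V_k\big(\PP_\tau(\partial)m_\lambda\big)=u_{\tau\lambda}\,\lambda!\,M(\lambda,N),
\]
since $\partial^\alpha\bx^\gamma=\alpha!\,\delta_{\alpha\gamma}$ when $|\alpha|=|\gamma|$. Dividing by $[\PP_\tau,\PP_\tau]$ yields the coefficient of $\PP_\tau$ in \eqref{result}.
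\end{proof}

\subsection{The quadratic case}\label{quadratic}

As a check, let $N\geq2$. The quadratic Jack functions are $\PP_{11}=m_{11}$ and $\PP_2=m_2+\frac{2k}{k+1}m_{11}$, with $b_{11}=2k^2/(k+1)$ and $b_2=k(k+1)/2$. Equation \eqref{result} reads
\[
V_km_2=\frac{(k+1)m_2+2k\,m_{11}}{kN+1},\qquad
V_km_{11}=\frac{\frac k2(N-1)m_2+\big(k(N-1)+1\big)m_{11}}{kN+1},
\]
in agreement with \cite[Section~4.2]{AKM}. As $k\to\infty$, both expressions tend to multiples of $e_1^2$.

\subsection{The $k\to\infty$ limit of $V_k$}\label{limitsec}

Theorem~3 of \cite{AKM} gives this limit for every $m_\lambda$, and further large-$k$ asymptotics of $V_k$ were studied in \cite{AM}. The limit can be read off from Dunkl's recursive construction of $V_k$ \cite{Dunkl91}, with no symmetry assumption.

\begin{theorem}\label{limit}
Let $\xi=(x_1+\cdots+x_N)/N$. For every polynomial $f$ independent of $k$, the coefficients of $V_kf(\bx)$ converge to those of $f(\xi,\ldots,\xi)$ as $k\to\infty$. In particular, $V_km_\lambda\to M(\lambda,N)\,\xi^{|\lambda|}$.
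\end{theorem}

\begin{proof}
We may take $f$ homogeneous of degree $d$, and we use induction on $d$, starting from $V_k1=1$. For $d\geq1$, \eqref{intertwining} and \eqref{euler} give $V_kf=L^{-1}\sum_ix_iV_k\partial_if$. The positive semidefinite operator $\sum_{i<j}(1-\sigma_{ij})$ has the symmetric polynomials as its kernel. Hence $L^{-1}$ tends to $1/d$ times the average over all permutations. This average takes $x_i$ to $\xi$, so
\[
V_kf\longrightarrow\frac1d\sum_i\xi\,(\partial_if)(\xi,\ldots,\xi)=f(\xi,\ldots,\xi)
\]
by the induction hypothesis and Euler's identity.
\end{proof}

\section{The Freezing Regime}\label{freezing}

The freezing limit \cite[Theorem~4]{AKM} also has a short proof, which does not involve $V_k$. Dyson's model solves
\begin{equation}\label{sde}
\ud\bX_t=\ud\bB_t+\bD(\bX_t)\ud t,\qquad D_i(\bx)=\sum_{j\neq i}\frac{k}{x_i-x_j},
\end{equation}
where $\bB$ is a standard Brownian motion in $\RR^N$. For $k\geq1/2$ and any initial point with $x_1\leq\cdots\leq x_N$, this equation has a unique ordered continuous strong solution, whose components are distinct for all $t>0$; see \cite{CL} and \cite[Proposition~4.3.5]{AGZ}. We use the monotonicity of the drift, which underlies \cite{CL}. Freezing limits have been derived from \eqref{sde} before, for example in \cite{AV,NTW}.

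Let $\bz=(z_1,\ldots,z_N)$ be the increasing vector of roots of the Hermite polynomial $H_N$, which solves $H_N''-2xH_N'+2NH_N=0$.

\begin{theorem}\label{freeze}
Let $k\geq1/2$ and $\bX_0=\bx$ with $x_1\leq\cdots\leq x_N$. For every $t\geq0$,
\begin{equation}
\mathbb{E}\,\bigg|\frac{\bX_t}{\sqrt k}-\sqrt{2t}\,\bz\bigg|^2\leq\frac{|\bx|^2+Nt}{k}.
\end{equation}
Consequently, for fixed $\bx$ and $t$, the sum over all permutations $\rho$ of the laws of $\rho\bX_t/\sqrt k$ converges weakly to $\sum_\rho\delta^N(\bv-\sqrt{2t}\,\rho\bz)$ as $k\to\infty$.
\end{theorem}

\begin{proof}
The differential equation gives $z_i=H_N''(z_i)/\big(2H_N'(z_i)\big)=\sum_{j\neq i}1/(z_i-z_j)$. Therefore, $\bZ_t=\sqrt{2kt}\,\bz$ solves $\ud\bZ_t=\bD(\bZ_t)\ud t$ for $t>0$. For $i<j$, the gaps $p_{ij}=X_{t,j}-X_{t,i}$ and $r_{ij}=Z_{t,j}-Z_{t,i}$ are positive, so
\[
(\bX_t-\bZ_t)\cdot\big(\bD(\bX_t)-\bD(\bZ_t)\big)=k\sum_{i<j}(p_{ij}-r_{ij})\Big(\frac1{p_{ij}}-\frac1{r_{ij}}\Big)\leq0.
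\]
We apply It\^o's formula on $[\varepsilon,t]$ and let $\varepsilon\to0$ to obtain
\[
|\bX_t-\bZ_t|^2\leq|\bx|^2+Nt+2\int_0^t(\bX_u-\bZ_u)\cdot\ud\bB_u .
\]
The integral is a local martingale. Localization and Fatou's lemma give $\mathbb{E}|\bX_t-\bZ_t|^2\leq|\bx|^2+Nt$, and we divide by $k$.
\end{proof}

\section{Concluding Remarks}

We obtained Theorem~\ref{main} from the matching formula \eqref{matchings} and the calculation of one initial term. The proof also accounts for the factor $(kN)_\tau$. Its argument $kN$ is the exponent of the kernel $K$ at $\bx=\bzero$, and its factors appear one column of $\tau$ at a time in Lemma~\ref{initial}.

The identity from which \cite{AKM} starts is now a consequence. The average of $e^{\rho\bx\cdot\by}$ over all permutations $\rho$ is $\sum_\lambda m_\lambda(\bx)m_\lambda(\by)/\big(\lambda!\,M(\lambda,N)\big)$. Applying \eqref{result} in each degree and summing over $\lambda$ with \eqref{triangular}, we find the identity of power series
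\[
\frac1{N!}\sum_\rho V_k\,e^{\rho\bx\cdot\by}=\sum_\tau\frac{b_\tau}{(kN)_\tau}\PP_\tau(\bx)\PP_\tau(\by).
\]
The LHS is the symmetrized Dunkl kernel, and the RHS is the series ${}_0\mathcal{F}_0^{(1/k)}(\bx,\by)$.

Our argument needs $f$ to be symmetric in both \eqref{kernel} and Lemma~\ref{initial}. It does not give the expansions of $V_k$ on non-symmetric polynomials that the longer methods of \cite{BF98,Dunkl98a} provide.

\appendix

\section{The Constants in the Cauchy Identity}\label{hooks}

The definition of Jack functions gives \eqref{cauchy} with positive constants $b_\tau$ that do not depend on $N$. The proof of \eqref{norm} did not use their value. Here we show that the classical product formula \eqref{constants} follows from \eqref{norm}, so that it need not be quoted either. We use the familiar device of removing the first column of $\tau$ \cite{Stanley,Macdonald}.

On polynomials in $n$ variables, define the operators of Cherednik type
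\[
Y_r^{(s)}h=(x_r\partial_r+s)h+k\sum_{j>r}\frac{x_rh-x_j\sigma_{rj}h}{x_r-x_j}.
\]
If $h$ is symmetric in $x_1,\ldots,x_r$, then \eqref{dunkl} gives $T_r(x_1\cdots x_rh)=x_1\cdots x_{r-1}Y_r^{(1)}h$, and $Y_r^{(1)}h$ is symmetric in $x_1,\ldots,x_{r-1}$. Hence, for symmetric $f$,
\[
T_1\cdots T_n(e_nf)=Y_1^{(1)}\cdots Y_n^{(1)}f.
\]
We have $Y_r^{(s)}(e_nh)=e_nY_r^{(s+1)}h$. Under restriction to $x_n=0$, the operator $Y_n^{(s)}$ becomes multiplication by $s$, and for $r<n$ the operator $Y_r^{(s)}$ becomes $Y_r^{(s+k)}$ in $n-1$ variables. The two cases in the induction of Lemma~\ref{initial} therefore give
\[
\init\big(Y_1^{(s)}\cdots Y_n^{(s)}f\big)=\prod_{i=1}^n\big(\mu_i+s+k(n-i)\big)\,\init f
\]
for $s>0$ and any symmetric $f\neq0$ whose initial term has exponent $\mu$.

Let $\tau$ have exactly $n\geq1$ non-zero parts. Take $N=n$ and $\mu=(\tau_1-1,\ldots,\tau_n-1)$. Since $\init\PP_\tau$ is divisible by $x_n$, so is $\PP_\tau$. Thus $\PP_\tau=e_nf$ with $f$ symmetric and $\init f=\bx^\mu$. By \eqref{first} and \eqref{norm}, a symmetric polynomial $g$ with initial term $a\bx^\nu$ satisfies $[g,\PP_\nu]=a[\PP_\nu,\PP_\nu]$. Using this twice, we obtain
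\[
[\PP_\tau,\PP_\tau]=[e_n\PP_\mu,\PP_\tau]=[\PP_\mu,T_1\cdots T_n(e_nf)]=\prod_{i=1}^n\big(\tau_i+k(n-i)\big)\,[\PP_\mu,\PP_\mu].
\]
Inserting \eqref{norm} yields
\[
\frac{b_\tau}{b_\mu}=\prod_{i=1}^n\frac{\tau_i-1+k(n-i+1)}{\tau_i+k(n-i)}.
\]
These are the factors with $j=1$ in the product for $b_\tau$ in \eqref{constants}, and the remaining factors form the product for $b_\mu$. Since $b_\emptyset=1$, the formula follows by induction on $\tau_1$.

\end{document}
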